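# OVERFITTING IN SURVIVAL ANALYSIS WITH TIME-DEPENDENT COVARIATE EFFECTS: A FREEZING TRANSITION FOR THE PENALIZED PARTIAL LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

> The penalized partial likelihood estimator of time-dependent Cox coefficients is studied when it has more effective parameters than there are observations. The $p$ covariates are Gaussian with $n^\delta\le p\le n^{1-\delta}$, the true coefficient curve is smooth and spans a space of bounded dimension, and censoring is independent of failure times and covariates. The nominal number $d_\alpha(t)$ of parameters per failure near time $t$ is of order $\log n$. For a penalty on the $m$th derivative, $m\ge2$, a transition occurs at $d_c=\frac{4m}{2m+1}\log(n/p)$. Beyond it the estimator is, to first order, the linear smoother with the critical bandwidth, and its squared error stays at $\frac{2(2m-1)}{2m+1}\log(n/p)$. The estimated survival curve of a new individual is asymptotically that of the true hazard multiplied by $\min\{1,(d_c/d_\alpha(t))^{2m}\}$. Predictions are therefore consistent up to the transition, although the coefficient error diverges. Beyond it they are too optimistic by an explicit factor that can be corrected.

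*Key words and phrases.* Cox regression model, time-dependent coefficients, penalized partial likelihood, high-dimensional asymptotics, benign overfitting, phase transition.

**1. The model.** Suppose that an individual with covariate vector $z\in\mathbf R^p$ has hazard

$$\lambda(t|z)=\lambda_0(t)\exp\{\beta_0(t)\cdot z\},\qquad 0\le t\le1, \tag{1.1}$$

where $\lambda_0$ and $\beta_0$ are unknown. Zucker and Karr (1990) estimated $\beta_0$ by penalized partial likelihood. They proved consistency for fixed $p$ and asymptotic normality for $p=1$, and they warned that the flexibility of (1.1) calls for large samples. We ask how much flexibility a given sample can support, and what their estimator does when it is given more.

Later theory for (1.1) has mostly kept $p$ fixed [Murphy and Sen (1991), Cai and Sun (2003), Tian, Zucker and Wei (2005)] or assumed sparsity [Honda and Härdle (2014)]. In that work the coefficients are estimated consistently. For constant coefficients and $p$ proportional to $n$, overfitting has been analyzed by Coolen, Barrett, Paga and Perez-Vicente (2017), Zhang, Zhou and Ye (2022) and Massa and Coolen (2024). They find bias and inflated variance, as Sur and Candès (2019) do in logistic regression. Here the effective number of parameters will be of order $n\log n$.

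There are related phenomena outside survival analysis. Thresholds at order $n\log n$ parameters govern storage in linear associative memories [Barnfield, Kim, Nichani, Lee and Lu (2026), Giorlandino, Goldt and Maillard (2026)]. Benign overfitting and self-induced regularization are known in least squares regression [Bartlett, Montanari and Rakhlin (2021)]. The regularization found below has a different source: individuals who are about to fail belong to the current risk set.

Let $T^0$ be a failure time, $V$ a censoring time and $Z$ the covariate. We observe $n$ independent copies $(T_j,D_j,Z_j)$ of $T=\min(T^0,V,1)$, $D=1(T=T^0)$ and $Z$. Put
$$Y_j(t)=1(T_j\ge t),\qquad \bar N(t)=n^{-1}\sum_jD_j1(T_j\le t),\qquad \Lambda(t|z)=\int_0^t\lambda(s|z)\,ds.$$
Let $f$ be the derivative of $E\bar N$, that is, the density of observed failures.

Section 2 describes the transition. Sections 3 and 4 contain assumptions and tools. The coefficients are treated in Section 5, the fitted failure probabilities in Section 6 and the survival function in Section 7. Section 8 comments on the scope of the results.

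**2. The estimator and the critical amount of smoothing.** Let $S_0(b;t)=n^{-1}\sum_jY_j(t)e^{b\cdot Z_j}$ and fix $m\ge2$. The estimator $\hat\beta$ maximizes

$$Q(\beta)=\frac1n\sum_iD_i\{\beta(T_i)\cdot Z_i-\log S_0(\beta(T_i);T_i)\}-\frac\alpha2\int_0^1\beta^{(m)}\cdot\Omega\beta^{(m)}\,dt \tag{2.1}$$

over the Sobolev space $H^m$ of $\mathbf R^p$-valued functions. The matrix $\Omega$ may be either the true or the sample covariance matrix of $Z$. The cumulative hazard is estimated by

$$\hat\Lambda(t|z)=\int_0^t\frac{e^{\hat\beta(s)\cdot z}}{S_0(\hat\beta(s);s)}\,d\bar N(s). \tag{2.2}$$

Let $K$ be the equivalent kernel of spline smoothing [Silverman (1984)], with Fourier transform $(1+\omega^{2m})^{-1}$. It solves $(-1)^mK^{(2m)}+K=\delta_0$ and has $2m-1$ bounded derivatives. Away from 0 it is smooth and all its derivatives decay exponentially. Also,
$$|K|\le K(0)=\frac1{2m\sin(\pi/2m)},\qquad\int K^2=\Big(1-\frac1{2m}\Big)K(0).$$
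The nominal bandwidth of (2.1) at $t$ is $(\alpha/f(t))^{1/2m}$. The nominal number of parameters per failure is thus
$$d_\alpha(t)=\frac{pK(0)}{nf(t)\,(\alpha/f(t))^{1/2m}}.$$
With $\ell=\log(n/p)$, define

$$d_c=\frac{4m}{2m+1}\,\ell,\qquad d(t)=\min\{d_\alpha(t),d_c\},\qquad r(t)=\Big(1-\frac1{2m}\Big)d(t),$$

$$\gamma(t)=\Big(\frac{d(t)}{d_\alpha(t)}\Big)^{2m},\qquad h_t=\Big(\frac\alpha{\gamma(t)f(t)}\Big)^{1/2m}.$$

Then $d(t)=pK(0)/(nf(t)h_t)$, and

$$d-r/2\le\ell,\quad\text{with equality wherever }\gamma<1. \tag{2.3}$$

The reason for these definitions is as follows. A linear smoother with bandwidth $h_t$ raises the log relative risk of each failing individual by $d$ and multiplies the risk-set sum by $e^{r/2}$. It thus gains $d-r/2$ in log likelihood per failure. But a smooth curve cannot separate the failing individual from those who fail just afterward, and this limits the gain to about $\ell$. The two quantities meet at $d=d_c$.

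Under the assumptions of Section 3 we prove three things.

1. The estimator smooths with bandwidth $h_t$, and $|\hat\beta(t)-\beta_0(t)|^2\sim r(t)$ (Theorems 1 and 2). Where $\gamma<1$, neither $h_t$ nor $r(t)$ depends on $\alpha$.
2. A fraction $1-\gamma$ of the fitted failure probability collects on a vanishing part of the risk set (Theorem 3).
3. For a new individual, $\hat\Lambda(t|Z)-\int_0^t\gamma(s)\lambda(s|Z)\,ds\to_P0$ (Theorem 4).

Like Zucker and Karr, who follow Silverman (1982), we compare $\hat\beta$ with a linear smoother. A quadratic expansion of (2.1) is not available here, and one-sided inequalities take its place.

**3. Notation, assumptions and preliminaries.**

*Assumptions.* Fix $\delta>0$, $B>1$ and an integer $q\ge1$. The model may otherwise depend on $n$.

ASSUMPTION A. $Z$ is Gaussian with nonsingular covariance, and $n^\delta\le p\le n^{1-\delta}$.

The procedure is affine equivariant, so we take $Z\sim N(0,I)$. All norms and the remaining assumptions refer to these coordinates.

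ASSUMPTION B. The values of $\beta_0$ lie in a subspace $\mathcal S$ of dimension $q$, and $\beta_0$ and its first $m$ derivatives have norm at most $B$. The function $\lambda_0$ is $B$-Lipschitz with values in $[1/B,B]$.

ASSUMPTION C. $V$ is independent of $(T^0,Z)$. On $[0,1]$ the function $P(V\ge t)$ is $B$-Lipschitz and at least $1/B$.

ASSUMPTION D. $\alpha$ is deterministic, and $h=\alpha^{1/2m}$ satisfies $\ell/B\le p/(nh)\le B\ell$.

The space $\mathcal S$ is unknown, and no sparsity is required. The dimension condition covers proportional hazards, polynomial coefficients of fixed degree and the reduced-rank model of Perperoglou, le Cessie and van Houwelingen (2006). Assumption D allows $d_\alpha/d_c$ to lie on either side of 1.

*Conventions.* The letters $C$ and $c$ denote positive constants. The symbol $\varepsilon_n$ denotes a deterministic $O(n^{-\varepsilon})$ for some $\varepsilon>0$. All three may change from line to line, so $\varepsilon_n$ absorbs powers of $\ell\asymp\log n$. Inequalities between random quantities are asserted on events of probability tending to 1, uniformly in the times, indices and functions involved.

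The index $i$ always denotes an observed failure. We write $\int x\,d\bar N=n^{-1}\sum_ix_i$, evaluating functions of time at $T_i$. Integrals with no indicated measure are with respect to $dt$. For a function $v$, put
$$\bar v=|v|+h|v'|,\qquad v^\sharp=h^mv^{(m)}.$$

*Notation.* Write $Z=(X,G)$, with $X\in\mathcal S$ and $G\in\mathcal S^\perp$. Then $G$ is standard normal and independent of $(T,D,X)$. Its dimension $p-q$ may be replaced by $p$ in all estimates below. Split $\theta=\beta-\beta_0$ in the same way as $(u,e)$. Define

$$s_0=ES_0,\qquad a(t)=E[Z\mid T=t,D=1]\in\mathcal S,\qquad\xi_i=Z_i-a(T_i),$$

$$F_t(\theta)=\log\frac{S_0(\beta_0(t)+\theta;t)}{s_0(\beta_0(t);t)}-\theta\cdot a(t),\qquad g_i(\theta)=\theta\cdot\xi_i-F_{T_i}(\theta).$$

The functions $f$ and $a$ are bounded and Lipschitz, and $f\ge c$. Hence $\gamma$, $d/\ell$ and $h_t/h$ are uniformly Lipschitz and lie in $[c,C]$.

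Put $\Phi(\theta)=\int g(\theta)\,d\bar N-\frac12\int|\theta^\sharp|^2$. Since $\|\Omega-I\|\le\varepsilon_n$ and $|\beta_0^\sharp|\le\varepsilon_n$,

$$Q(\beta_0+\theta)=\text{const}+\Phi(\theta)+O(\varepsilon_n)\Big(1+\int|\theta^\sharp|^2\Big). \tag{3.1}$$

For the same reason, the score equation for $\hat\theta=\hat\beta-\beta_0=(\hat u,\hat e)$ reads

$$\int\nabla g(\hat\theta)\cdot y\,d\bar N=\int\hat\theta^\sharp\cdot y^\sharp+O(\varepsilon_n)\int(1+|\hat\theta^\sharp|)|y^\sharp|,\qquad y\in H^m. \tag{3.2}$$

*Tilted laws.* Let $W(b,t)=Y(t)e^{b\cdot Z}/s_0(b;t)$, with sample values $W_j(b,t)$, and let $\mu_{b,t}(\Gamma)=E[W(b,t)1(Z\in\Gamma)]$. Marginals of log-concave functions are log-concave [Prékopa (1973)], and $\Lambda(t|\cdot)$ is convex. Therefore

$$b\mapsto s_0(b;t)e^{-|b|^2/2}=P(V\ge t)\,Ee^{-\Lambda(t|Z+b)}\quad\text{is log-concave}. \tag{3.3}$$

The Hessian of $\log s_0$ is thus at most $I$. In particular, centered linear functions of $Z$ are sub-Gaussian under $\mu_{b,t}$, and Pinsker's inequality gives

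$$\|\mu_{b,t}-\mu_{b_1,t}\|_1\le\min(|b-b_1|,2). \tag{3.4}$$

Replacing $S_0$ by $s_0$ in $F_t$ gives $\Psi_t(u,e)=\psi_t(u)+|e|^2/2\le|\theta|^2/2$. Here $\psi_t$ is the cumulant function of $X-a(t)$ given a failure at $t$.

Given such a failure, the density of $Z$ is at most $C$ times that of $N(\beta_0(t),I)$. For a unit vector $x$, the variable $x\cdot\xi$ therefore has a bounded density, mean 0 and variance at most 1. It follows that

$$P(x\cdot\xi>c\mid T=t,D=1)\ge c,\qquad u\cdot\nabla\psi_t(u)\ge\psi_t(u)\ge c\min(|u|,1)^2. \tag{3.5}$$

*Interpolation.* Let $I$ be an interval of length between $Mh$ and $4Mh$, where $M\ge1$. Let $\mathcal E$ be the average of $|v|+|v^\sharp|^2$ over $I$. Taylor's formula on subintervals of length $\lambda h$ gives, for $\nu<m$ and $0<\lambda\le M$,

$$\sup_Ih^\nu|v^{(\nu)}|\le C\{\lambda^{-\nu-1}M\mathcal E+\lambda^{m-\nu-1/2}(M\mathcal E)^{1/2}\}. \tag{3.6}$$

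The constant does not depend on $p$, since the scalar inequality can be applied to each $x\cdot v$. Summing over pieces of length about $h$, and then taking $\lambda=M^{1/4m}$, we obtain

$$\int_I\bar v\le C|I|(\mathcal E+1),\qquad\sup_I\bar v\le CM^{1-1/4m}(\mathcal E+1). \tag{3.7}$$

**4. Preliminary lemmas.** Put $L=C_0\log\ell$, where $C_0$ is a large constant, and let $\partial=[0,2Lh]\cup[1-2Lh,1]$. For a failure $j$ with $T_j\in[Lh,1-Lh]$, let
$$k_j(t)=\frac{K_L((t-T_j)/h_{T_j})}{f(T_j)h_{T_j}}.$$
For all other $j$ let $k_j=0$. Here $K_L$ is $K$ multiplied by a smooth cutoff, chosen so that $k_j(t)=0$ for $|t-T_j|\ge Lh$. We take $C_0$ so large that the cutoff changes $K$ and its first $2m$ derivatives by at most $\ell^{-2}$, uniformly and in $L^1$. Define
$$e^*(t)=n^{-1}\sum_jk_j(t)G_j,\qquad\theta^*=(0,e^*),\qquad r_n(t)=pn^{-2}\sum_jk_j(t)^2.$$
A *run* is a set of consecutive failures. It is *short* if it spans a time of at most $4Lh$. For a run $R$, the matrix $G_R$ has rows $G_j$, $j\in R$.

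LEMMA 1. *With probability tending to* 1:

(a) *Every subinterval of $[0,1]$ of length $x\ge h$ contains between $cnx$ and $Cnx$ failures. For absolutely continuous $\phi$, $|\int\phi\,d\bar N-\int\phi f|\le\varepsilon_n\int\bar\phi$.*

(b) *$\max_j|X_j|\le C\sqrt\ell$. The average of $e^{B|X_j|}$ over any run of at least $nh/\ell^4$ failures is at most $C$.*

(c) *For every short run $R$,*
$$\Big|\sum_{j\in R}\{X_j-a(T_j)\}\Big|\le\varepsilon_nnh,\qquad\|p^{-1}G_RG_R^{\mathsf T}-I\|\le C\sqrt{L/\ell}.$$

(d) *$|e^*|^2=r_n+O(\varepsilon_n)$ and $r_n\le r+C$ everywhere, and $r_n=r+O(1)$ off $\partial$. Also $h^\nu|e^{*(\nu)}|\le C\sqrt\ell$ for $\nu\le m$.*

PROOF. We have $nh\ge cn^\delta/\ell$. Divide $[0,1]$ into equal intervals of length about $hn^{-\delta/4}$. By Bernstein's inequality all their failure counts have relative error $\varepsilon_n$, which gives (a).

Given the times and indicators, the $X_j$ of the failures are independent and sub-Gaussian. There are at most $n^2$ runs. Sub-Gaussian tail bounds and Rosenthal's inequality with a high moment give (b) and the first part of (c).

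The singular values of a $k\times p$ standard Gaussian matrix, $k\le p$, lie within $\sqrt k+x$ of $\sqrt p$ except with probability $2e^{-x^2/2}$ [Davidson and Szarek (2001), Theorem II.13]. Short runs have $k\le CLp/\ell$, so (c) follows.

By (a) and the decay of $K$,

$$\sum_jh^{2\nu}k_j^{(\nu)}(t)^2\le Cn/h,\qquad\nu\le m. \tag{4.1}$$

With (c), this bounds the derivatives of $e^*$. Part (a) and the value of $\int K^2$ give the statements about $r_n$. Finally, $e^*(t)$ is conditionally spherical normal, and chi-squared concentration on a fine grid completes (d). □

Put
$$\eta=\frac1{4m+2},\qquad\tau=e^{(1-\eta)\ell},\qquad\kappa_n=\frac{p\log n}n.$$
Call $b$ *moderate* if $|b|^2\le(2-6\eta)\ell$. Since $r\le(2-8\eta)\ell$, every $b$ within $o(\sqrt\ell)$ of $\theta^*(t)$ is moderate. The truncation in the next lemma is the one used for the random energy model of Derrida (1981) and for importance sampling [Chatterjee and Diaconis (2018)].

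LEMMA 2. (a) *For moderate $b$, $E[W1(W>\tau e^{-\eta\ell})]\le Ce^{-3\eta^3\ell}$.*

(b) *With probability tending to* 1, *for all $t$, all moderate $b$ and all half-spaces $\Gamma$, including $\Gamma=\mathbf R^p$,*
$$\Big|n^{-1}\sum_jW_j1(W_j\le\tau,\ Z_j\in\Gamma)-\mu_{b,t}(\Gamma)\Big|\le\varepsilon_n.$$

(c) *With probability tending to* 1, *for all $b$, $t$ and $y>0$, the empirical and true probabilities of $\{Y(t)e^{b\cdot Z}>y\}$ are each at most twice the other plus $C\kappa_n$.*

PROOF. Apply (3.3) at the points $0$, $b$ and $(1+\eta)b$. This gives $EW^{1+\eta}\le C\exp\{\eta(1+\eta)|b|^2/2\}$, and Markov's inequality yields (a).

We use the Vapnik–Chervonenkis relative deviation inequality [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1]. If a class of sets has log shatter coefficient at most $Cp\log n$ on $2n$ points, then with probability at least $1-1/n$ every set $A$ in it satisfies
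$$|P_nA-PA|\le C(\sqrt{\kappa_nPA}+\kappa_n).$$
Intersections of four half-spaces in the variables $(T,Z)$ form such a class. This proves (c).

For (b), apply the inequality to $\{y<W\le\tau,\ Z\in\Gamma\}$ and integrate over $0<y<\tau$. Since $EW=1$, the Cauchy–Schwarz inequality bounds the error by $C(\sqrt{\tau\kappa_n}+\tau\kappa_n)\le\varepsilon_n$. Part (a) removes the truncation from the expectation. □

**5. Freezing of the bandwidth.** We compare $g_i$ with the affine function
$$A_i(\theta)=\gamma\{\theta\cdot(\xi_i-\theta^*)+|\theta^*|^2/2\}+(1-\gamma)\ell.$$
It mixes two bounds on the gain from a failure: the tangent at $\theta^*$ to $\theta\cdot\xi_i-|\theta|^2/2$, and the ceiling $\ell$. Lemma 3 shows that $\theta^*$ is nearly stationary when $A$ replaces $g$. Lemma 4 shows that $A$ nearly dominates $g$, and Lemma 5 exhibits a function at which the two nearly agree.

LEMMA 3. *For $y\in H^m$,*
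$$\Big|\int\gamma(\xi-\theta^*)\cdot y\,d\bar N-\int\theta^{*\sharp}\cdot y^\sharp\Big|\le o(1)\int\bar y+\ell h\sup_\partial\bar y.$$

PROOF. For the component of $y$ in $\mathcal S$, sum by parts on intervals of length about $h$ and use Lemma 1(c). The result is at most $\varepsilon_n\int\bar y$.

Now let $y$ take values in $\mathcal S^\perp$. By Lemma 1(a) we may replace $\int\gamma\theta^*\cdot y\,d\bar N$ by $\int\gamma f\theta^*\cdot y$. For a failure with $T_j\in[Lh,1-Lh]$, the differential equation for $K$ and the identity $\alpha=\gamma(t)f(t)h_t^{2m}$ give
$$\int k_j^\sharp y^\sharp+\int\gamma fk_jy=\gamma(T_j)y(T_j)+\int\varrho_jy.$$
The remainder $\varrho_j$ is supported within $Lh$ of $T_j$, and $|\varrho_j|\le C(\ell^{-2}+Lh)/h$. By Lemma 1(c),
$$\Big|n^{-1}\sum_j\varrho_j(t)G_j\Big|\le C\sqrt{L\ell}\,(\ell^{-2}+Lh)=o(1).$$
The remaining failures form two short runs, on which the partial sums of $G_j/n$ have norm at most $Ch\sqrt{L\ell}$. Summation by parts bounds their contribution by $\ell h\sup_\partial\bar y$. □

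LEMMA 4. *For all $t$ and $v\in\mathbf R^p$,*

$$F_t(\theta^*+v)\ge|\theta^*|^2/2+\theta^*\cdot v+c|v|-C. \tag{5.1}$$

*For all $v\in H^m$ and Lipschitz $\phi\ge0$,*

$$\int\phi\,(g-A)(\theta^*+v)\,d\bar N\le-c\int\phi|v|+CL\int\bar\phi+o(1)\int\overline{\phi v}. \tag{5.2}$$

PROOF. With $b=\beta_0(t)+\theta^*(t)$,
$$e^{F_t(\theta^*+v)}=e^{|\theta^*|^2/2}\,n^{-1}\sum_jW_j(b,t)e^{v\cdot(Z_j-a(t))}.$$
Under $\mu_{b,t}$, the vector $Z-a(t)-\theta^*$ has the law of $\xi$ given a failure at $t$. Keep only the terms with $v\cdot(Z_j-a(t)-\theta^*)\ge c|v|$. Then (3.5) and Lemma 2(b) give (5.1).

Next we prove the ceiling

$$\int\phi\,\{g(\theta)-\ell\}\,d\bar N\le CL\int\bar\phi+C\ell^{-3/2}\int\overline{\phi\theta}. \tag{5.3}$$

Divide the failures into successive runs $R_1,R_2,\dots$ of size $n_0=\lceil nh/\ell^4\rceil$. All members of $R_{k+1}$ are at risk when $i\in R_k$ fails. Keep only these terms in $S_0$, and apply Jensen's inequality and Lemma 1(b):
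$$g_i(\theta)\le\log(n/n_0)+C+Ch|\theta(T_i)|+\theta(T_i)\cdot\Big(\xi_i-n_0^{-1}\sum_{j\in R_{k+1}}\xi_j\Big).$$
Here $\log(n/n_0)\le\ell+CL$. Multiply by $\phi(T_i)/n$ and sum. Let $y=\phi\theta$, and let $y_k$ be its average over $R_k$. Apart from a term at each end, the inner products add up to
$$n^{-1}\sum_k\sum_{j\in R_k}\{y(T_j)-y_{k-1}\}\cdot\xi_j.$$
By Lemma 1(c), partial sums of $\xi_j/n$ within a run have norm at most $Ch\ell^{-3/2}$. Summation by parts bounds this expression and the end terms by
$$Ch\ell^{-3/2}\Big(\sup|y|+\int|y'|\Big)\le C\ell^{-3/2}\int\bar y.$$
Fewer than $2n_0$ failures have no complete run after their own. For them use the bound $g_i\le C\ell$, which holds for all $\theta$ because $i$ belongs to its own risk set. This proves (5.3).

To obtain (5.2), write $g=\gamma g+(1-\gamma)g$. Apply (5.1) and Lemma 1(a) to the first term, and apply (5.3) with weight $(1-\gamma)\phi$ to the second. □

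The function $\theta^*$ itself is a poor candidate for the maximum. Its inner products with the $G_j$ of nearby failures fluctuate by order $\sqrt\ell$, and $S_0$ exponentiates these fluctuations. We remove them by interpolation.

Let $(\chi_J)$ be a smooth partition of unity on $[0,1]$, supported on boundedly overlapping intervals $J$ of length at most $3h$, with $|\chi_J^{(\nu)}|\le Ch^{-\nu}$. Let $N_J$ be the run of failures within $Lh$ of $J$. Write $G_J=G_{N_J}$ and $G_J^+=G_J^{\mathsf T}(G_JG_J^{\mathsf T})^{-1}$. For $t\in J$ let $k(t)=(k_j(t))_{j\in N_J}$, and define
$$\theta_J(t)=\big(0,\ (p/n)G_J^+k(t)\big),\qquad\theta^\circ=\sum_J\chi_J\theta_J.$$

For $T_i\in J$ and a constant $s$, put
$$U_{iJ}(s)=n^{-1}\sum_{j\notin N_J}W_j(\beta_0+(1-s)\theta_J,\,T_i).$$
Let $U_{iJ}^+$ be the part of $U_{iJ}(0)$ coming from terms with $W_j>\tau e^{-\eta\ell}$. Condition on $N_J$ and the data of its members, and write $E_J$ for this conditional expectation. The other individuals are then independent draws from the original law, conditioned on an event of probability $1-O(Lh)$. Hence

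$$E_JU_{iJ}(s)\le2,\qquad E_JU_{iJ}^+\le Ce^{-3\eta^3\ell}. \tag{5.4}$$

The first bound allows $s$ to be a deterministic function of $T_i$. The second holds whenever $\beta_0+\theta_J$ is moderate.

LEMMA 5. (a) *On $J$, $h^\nu|(\theta_J-\theta^*)^{(\nu)}|\le C\sqrt L$ for $\nu\le m$.*

(b) *Let $T_i\in J$ and $|s|\le C\ell^{-1/2}$. The terms of $\exp F_{T_i}((1-s)\theta_J)$ with $j\in N_J$ add up to at most $Ce^{r/2-sd}$. The others add up to at most $e^{r/2-sr+CL}U_{iJ}(s)$. If $T_i\notin\partial$, then*
$$\theta_J\cdot\xi_i=d,\qquad A_i((1-s)\theta_J)=d-r/2-\gamma s(d-r)+O(1).$$
*If $T_i\in\partial$, both quantities are $O(\ell)$.*

(c) *$(g_i-A_i)(\theta^\circ)\ge-CL-E_i$, where*
$$E_i=\sum_J\chi_J\log(1+U_{iJ}^+)+C\ell\,1(T_i\in\partial).$$
*Moreover $\max_iE_i\le C\ell$ and $\int E\,d\bar N\le\varepsilon_n$.*

PROOF. On $J$ we have $e^*=G_J^{\mathsf T}k/n$. The nonzero component of $\theta_J-\theta^*$ is therefore
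$$n^{-1}G_J^{\mathsf T}\{(p^{-1}G_JG_J^{\mathsf T})^{-1}-I\}k,$$
and (a) follows from Lemma 1(c) and (4.1).

By construction, $\theta_J(t)\cdot\xi_j=(p/n)k_j(t)\le d(t)+1$ for $j\in N_J$. Consequently $\theta_J\cdot\theta^*=r_n$, and
$$|\theta_J|^2=|\theta_J-\theta^*|^2+2r_n-|\theta^*|^2\le r+CL.$$
This bounds the terms outside $N_J$. By Lemma 1(b), those in $N_J$ add up to at most $CLh\,e^{(1-s)d}\le Ce^{(1-s)d-\ell}$. The rest of (b) follows from (2.3) and Lemma 1(d).

Lemma 2(b) gives $U_{iJ}(0)\le2+U_{iJ}^+$. Thus (b) and the concavity of $g_i$ give the inequality in (c). By (5.4) and Markov's inequality, $n^{-1}\sum_{i,J}\chi_JU_{iJ}^+\le\varepsilon_n$. This implies both bounds on $E$. □

We now turn these bounds into pointwise ones. The method is the iteration of a Caccioppoli inequality over scales, as in elliptic regularity theory [Giaquinta (1983)]. Divide $[0,1]$ into $\lceil1/h\rceil$ equal *cells*.

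PROPOSITION 1. *With probability tending to* 1, *$Q$ has a unique maximizer, and $v=\hat\theta-\theta^*$ has the following properties.*

(a) *$\int|v^\sharp|^2\le CL$.*

(b) *On every cell, $\sup\bar v$ and the average of $|v^\sharp|^2$ are at most $\ell^C$.*

(c) *$\bar v\le CL$ on a union $\mathcal R$ of cells whose complement has length at most $\varepsilon_n$.*

*Each fixed $t\in(0,1)$ belongs to $\mathcal R$ with probability tending to* 1.

PROOF. By (3.1), (3.7), Lemma 3 and (5.2) with $\phi=1$, every $v\in H^m$ satisfies
$$Q(\beta_0+\theta^*+v)\le\text{const}-c\int(|v|+|v^\sharp|^2).$$
Since $Q$ is concave and continuous, a maximizer exists. Two maximizers differ by a polynomial of degree less than $m$. Each $F_t$ is strictly convex, so this polynomial vanishes at all failure times and is zero.

Now let $v=\hat\theta-\theta^*$. For smooth $\phi\ge0$ put $y=\phi(\hat\theta-\theta^\circ)$. By concavity,
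$$\int\phi\{g(\hat\theta)-g(\theta^\circ)\}\,d\bar N\ge\int\nabla g(\hat\theta)\cdot y\,d\bar N.$$
Apply (3.2) on the right. Subtract $\int\phi\{A(\hat\theta)-A(\theta^\circ)\}\,d\bar N$, which is the sum estimated in Lemma 3. Lemmas 4 and 5(c) then give

$$\begin{aligned}\int v^\sharp\cdot y^\sharp+c\int\phi|v|\le{}&CL\int\bar\phi+\int\phi E\,d\bar N+o(1)\int(\overline{\phi v}+\bar y)\\&+\ell h\sup_\partial\bar y+\varepsilon_n\int(1+|v^\sharp|)|y^\sharp|.\end{aligned} \tag{5.5}$$

Take $\phi=1$ and use (3.7) and Lemma 5(a). We find $\int(|v|+|v^\sharp|^2)\le CL$, which proves (a).

Fix $t_0$, and let $M\ge1$ range over the numbers $2^{-k}/h$, $k\ge0$. Put $I_M=[t_0-Mh,t_0+Mh]\cap[0,1]$ and
$$\mathcal E(M)=\frac1{|I_M|}\int_{I_M}(|v|+|v^\sharp|^2),\qquad E(M)=\frac1{|I_M|}\int_{I_M}E\,d\bar N.$$
Choose $\phi$ equal to 1 on $I_M$ and to 0 off $I_{2M}$, with $|\phi^{(\nu)}|\le C(Mh)^{-\nu}$. For small $\sigma>0$, Leibniz's rule and (3.6) with $\lambda=\sigma M$ give
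$$|(\phi v)^\sharp-\phi v^\sharp|\le C\sqrt{\sigma\mathcal E(2M)}+C_\sigma M^{-m}\mathcal E(2M).$$
Also $|(y-\phi v)^\sharp|\le C\sqrt L$. By (3.7), the boundary term in (5.5) is at most $C|I_M|\ell M^{-1/4m}(\mathcal E(2M)+L)$, and it vanishes if $I_{2M}$ misses $\partial$. Fixing $\sigma$ small and using Young's inequality, we obtain

$$\mathcal E(M)\le C\{L+E(2M)\}+\tfrac14\mathcal E(2M)+CM^{-2m}\mathcal E(2M)^2, \tag{5.6}$$

provided that $M\ge\ell^{8m}$ or $I_{2M}$ misses $\partial$.

Let $C_1$ be a large constant and put $\Theta=C_1\{L+\max_ME(M)\}$. We know that $\mathcal E(1/h)\le\Theta$. By (5.6), the bound $\mathcal E\le\Theta$ passes from $2M$ to $M$ as long as the proviso holds and $M^{2m}\ge C_1\Theta$.

For every $t_0$ we have $\Theta\le C\ell$. We may therefore descend to $M\asymp\ell^{8m}$, and (3.6) gives (b).

Call $t_0$ regular if $t_0\in[\sqrt h,1-\sqrt h]$ and $\max_ME(M)\le1$. For such $t_0$ the proviso always holds, and we may descend to $M\asymp L^{1/2m}$. Then (3.6) with $\lambda=M$ gives $\bar v\le CL$ on the cell containing $t_0$. Let $\mathcal R$ be the union of the cells that contain a regular point. Since $\int E\,d\bar N\le\varepsilon_n$, the weak-type maximal inequality gives (c).

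For a fixed interior $t_0$, apply (5.4) and Markov's inequality to each of the $O(\log n)$ values of $M$. The contribution of $\partial$ to $E(M)$ is $O(\ell Lh)$. So $t_0$ is regular with probability tending to 1. □

Define the linear smoother with bandwidth $h_t$ by
$$\beta_1(t)=\beta_0(t)+\frac1n\sum_i\frac{K((t-T_i)/h_{T_i})}{f(T_i)h_{T_i}}\,\xi_i.$$

THEOREM 1. *Under Assumptions* A–D, *for each fixed $t\in(0,1)$,*
$$|\hat\beta(t)-\beta_1(t)|=O_P(\log\log n),\qquad\frac{|\hat\beta(t)-\beta_0(t)|^2}{r(t)}\to_P1,$$
*where*
$$r(t)=\min\Big\{\frac{2m-1}{2m}\,d_\alpha(t),\ \frac{2(2m-1)}{2m+1}\log\frac np\Big\}.$$

PROOF. The $\xi_i$ are conditionally independent and centered. The difference $\beta_1(t)-\beta_0(t)-\theta^*(t)$ consists of the $q$ coordinates in $\mathcal S$ and the discarded tails of $K$, so its second moment tends to 0. Now apply Proposition 1(c) and Lemma 1(d). □

THEOREM 2. *Under Assumptions* A–D, *let $x$ be a deterministic unit vector whose projection on $\mathcal S$ has squared length at most $\sqrt\ell/p$. For each fixed $t\in(0,1)$,*
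$$\sqrt{p/r(t)}\;x\cdot\{\hat\beta(t)-\beta_0(t)\}\to_dN(0,1).$$

PROOF. Rotating all the $G_j$ preserves the law of the data and rotates $\hat e(t)$. The direction of $\hat e(t)$ is therefore uniform, and $|\hat e(t)|^2/r(t)\to_P1$. This gives the normal limit for the component in $\mathcal S^\perp$. By Proposition 1(c), $\hat u(t)$ contributes $O_P(L\ell^{-1/4})$. □

In any orthonormal basis, all but at most $qp/\sqrt\ell$ of the vectors meet the condition on $x$. A variance computed from the nominal bandwidth would be too large by the factor $d_\alpha(t)/d(t)$.

**6. Condensation of the fitted failure probabilities.** Put
$$\rho_i=\frac{s_0(\hat\beta(T_i);T_i)}{S_0(\hat\beta(T_i);T_i)},\qquad\hat W_{ij}=W_j(\hat\beta(T_i),T_i),\qquad w_{ij}=\rho_i\hat W_{ij}/n.$$
Thus $w_{ij}$ is the fitted probability that $j$ is the individual who fails at $T_i$. We need the mass on nearby failures, and the mass on other individuals with very large weights:
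$$\nu_i=\sum_J\chi_J\sum_{j\in N_J}w_{ij},\qquad\nu_i^+=\sum_J\chi_J\sum_{j\notin N_J}w_{ij}1(\hat W_{ij}>\tau).$$

LEMMA 6. *$\sup_t|\int_0^t(\nu-1+\gamma)\,d\bar N|\to_P0$ and $\int\nu^+\,d\bar N=O_P(L/\ell)$.*

PROOF. For arbitrary numbers $x_{ijJ}$, let $g_{iJ}^x$ be $g_i$ with the $j$th term of $S_0$ multiplied by $e^{x_{ijJ}}$. By Jensen's inequality,
$$g_{iJ}^x(\theta)\le g_i(\hat\theta)+\nabla g_i(\hat\theta)\cdot(\theta-\hat\theta)-\sum_jw_{ij}x_{ijJ}.$$
Let $s(t)=\ell^{-1/2}\phi(t)$, where $\phi$ is a fixed smooth function of either sign. Take $\theta=(1-s)\theta_J$, average with weights $\chi_J$, and sum over $i$.

For $y=\hat\theta-(1-s)\theta^\circ$, equation (3.2), Lemma 3 and Proposition 1 give
$$\int\nabla g(\hat\theta)\cdot y\,d\bar N=\int\{A(\hat\theta)-A((1-s)\theta^\circ)\}\,d\bar N+O(L).$$
By (5.2), $\int(g-A)(\hat\theta)\,d\bar N\le CL$. Therefore

$$\frac1n\sum_{i,J,j}\chi_Jw_{ij}x_{ijJ}\le\frac1n\sum_{i,J}\chi_J\,(A_i-g_{iJ}^x)((1-s)\theta_J)+O(L). \tag{6.1}$$

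First take $x_{ijJ}=s(d-r)1(j\in N_J)$. By Lemma 5(b), off $\partial$,
$$g_{iJ}^x((1-s)\theta_J)\ge d-r/2-s(d-r)-CL-\log\{1+U_{iJ}(s)\}.$$
By (5.4) the logarithms contribute $O_P(1)$ to (6.1). The additional $O(\ell)$ terms on $\partial$ are negligible. Hence
$$\int s(d-r)(\nu-1+\gamma)\,d\bar N\le O_P(L).$$
Using both $\phi$ and $-\phi$, we see that $\int\phi\,\ell^{-1}(d-r)(\nu-1+\gamma)\,d\bar N\to_P0$. The factor multiplying $\phi$ is bounded, so $\phi$ may be replaced by $1_{[0,t]}$, uniformly in $t$. Integration by parts against the Lipschitz function $\ell/(d-r)$ proves the first assertion.

Next take $s=0$ and $x_{ijJ}=3\eta^3\ell\,1(j\notin N_J,\ \hat W_{ij}>\tau)$. By Lemma 2(c), at most $Cn/\tau$ indices $j$ have $\hat W_{ij}>\tau$. Their contribution to $U_{iJ}(0)$ is thus at most $Ce^{-\eta\ell}+U_{iJ}^+$. By (5.4), this is still $O_P(1)$ on average after multiplication by $e^{3\eta^3\ell}$. The right side of (6.1) is therefore $O_P(L)$, which proves the second assertion. □

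Let $\hat\nu_i$ be the sum of $w_{ij}$ over the individuals $j$ who are observed to fail in $[T_i,T_i+p/n]$. They form a fraction $O(p/n)$ of the risk set.

THEOREM 3. *Under Assumptions* A–D, *uniformly in $t\in[0,1]$,*
$$\int_0^t\hat\nu\,d\bar N-\int_0^t(1-\gamma)f\to_P0,\qquad\int_0^t1_{\mathcal R}\,\rho\,d\bar N-\int_0^t\gamma f\to_P0.$$

PROOF. On $\mathcal R$ the vector $\hat\beta$ is moderate, so Lemma 2(b) gives
$$\sum_jw_{ij}1(\hat W_{ij}\le\tau)=\rho_i\{1+O(\varepsilon_n)\}.$$
In particular $\rho\le2$ on $\mathcal R$. Any $Cp$ individuals contribute at most $C\tau p/n\le\varepsilon_n$ to this sum. Hence, on $\mathcal R$,
$$\rho+\nu+\nu^+=1+O(\varepsilon_n),\qquad\nu\le\hat\nu\le\nu+\nu^++\varepsilon_n.$$
Apply Lemma 6 and Lemma 1(a). □

**7. Estimation of the survival function.** An error of order $L$ in $\hat\beta$ is too large to ignore in the exponent of (2.2). We need two further facts. The error has almost no component in $\mathcal S$, and its values at separated times are almost orthogonal.

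LEMMA 7. $\int_{\mathcal R}\rho\min(|\hat u|,1)\,d\bar N\to_P0$.

PROOF. We use (3.2) in a direction that changes $u$ but leaves the scores of nearby failures fixed. Let $\Xi_J$ have rows $X_j-a(T_j)$, $j\in N_J$, and put
$$B_J=G_J^+\Xi_J,\qquad y_J=(\hat u,-B_J\hat u),\qquad y=\sum_J\chi_Jy_J.$$
Then $y_J\cdot\xi_j=0$ for $j\in N_J$, and $\|B_J\|\le C\sqrt{L/\ell}$ by Lemma 1. On $J$ we have $B_J^{\mathsf T}e^*=\Xi_J^{\mathsf T}k/n$. Summation by parts and Lemma 1(c) give

$$|B_J^{\mathsf T}e^*|+|B_J^{\mathsf T}e^{*\sharp}|\le\varepsilon_n. \tag{7.1}$$

For $j\notin N_J$, the vector $G_j$ is conditionally independent of $B_J$. Therefore $|y_J\cdot(Z_j-a(t))|\le C\sqrt\ell\,|\hat u|$ for all $j$ and all $t\in J$.

For $T_i\in J$,
$$-\nabla g_i(\hat\theta)\cdot y_J=\sum_jw_{ij}\,y_J\cdot\{Z_j-a(T_i)\}.$$
By Proposition 1, failures outside $\mathcal R$ contribute $O(\varepsilon_n)$ to (3.2). For $T_i\in\mathcal R$ we split the sum into three parts.

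(i) The terms with $\hat W_{ij}>\tau$ and $j\in N_J$ give $O(\varepsilon_n)$, because $|a(T_j)-a(T_i)|\le CLh$.

(ii) The terms with $\hat W_{ij}>\tau$ and $j\notin N_J$ give $O(L\sqrt\ell\,\nu_i^+)$ after averaging over $J$.

(iii) For the terms with $\hat W_{ij}\le\tau$, integrate Lemma 2(b) over the half-spaces with normal $y_J$. The sample values of $y_J\cdot(Z-a)$ are at most $CL\sqrt\ell$ in size, and the population tails are sub-Gaussian. The result is $\rho_i\,y_J\cdot\nabla\Psi_{T_i}(\hat\theta)+O(\varepsilon_n)$. By (7.1) this equals
$$\rho_i\,\hat u\cdot\nabla\psi_{T_i}(\hat u)+O(L^3\ell^{-1/2}).$$

For the penalty, Proposition 1 gives
$$\int\sum_J|(\chi_J\hat u)^\sharp|^2\le C\int(|\hat u|^2+|\hat u^\sharp|^2)\le CL^2.$$
Using (7.1) once more, we find
$$\int\hat\theta^\sharp\cdot y^\sharp=\int|\hat u^\sharp|^2-\sum_J\int\hat e^\sharp\cdot B_J(\chi_J\hat u)^\sharp\ge-CL^3\ell^{-1/2}.$$
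Thus (3.2) and Lemma 6 give $\int_{\mathcal R}\rho\,\hat u\cdot\nabla\psi(\hat u)\,d\bar N=O_P(L^3\ell^{-1/2})$. The lemma follows from (3.5). □

Divide $[0,1]$ into equal *blocks* of length $h_1\asymp h^{1-\eta/2}$. Both $h/h_1$ and $\tau h_1$ are at most $\varepsilon_n$.

PROPOSITION 2. *There is a function $e^\dagger$ with values in $\mathcal S^\perp$, depending on the data, such that*
$$\int_{\mathcal R}\rho\min(|\hat e-e^\dagger|,1)\,d\bar N\to_P0.$$
*With probability tending to* 1, *all failure times $s,t$ in different blocks satisfy $|e^\dagger(s)\cdot e^\dagger(t)|\le\varepsilon_n|e^\dagger(s)||e^\dagger(t)|$.*

PROOF. For $t$ in a block $I$, let
$$\tilde S_0(b;t)=s_0(b;t)+n^{-1}\sum_{j:\,D_j=1,\ T_j\in I}Y_j(t)e^{b\cdot Z_j}.$$
Define $\tilde g$ and $\tilde\Phi$ with $\tilde S_0$ in place of $S_0$. Let $\theta^\dagger=(u^\dagger,e^\dagger)$ maximize $\tilde\Phi$ among functions that vanish, with their first $m-1$ derivatives, at the ends of all blocks. The penalty is strictly convex and coercive on this space, so $\theta^\dagger$ exists and is unique.

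The maximization separates over blocks, and $\theta^\dagger$ on $I$ depends only on the failures in $I$. Given all $(T_j,D_j,X_j)$, the restrictions of $e^\dagger$ to different blocks are therefore independent and rotation invariant in law. Concentration on the sphere proves the last assertion.

Let $\zeta$ be a smooth cutoff, with values in $[0,1]$, that vanishes near the ends of the blocks and equals 1 at distances greater than $h$ from them. We claim that

$$\tilde\Phi(\zeta\hat\theta)\ge\tilde\Phi(\hat\theta)-\varepsilon_n,\qquad\tilde\Phi(\hat\theta)\ge\Phi(\hat\theta)-\varepsilon_n,\qquad\Phi(\hat\theta)\ge\Phi(\theta^\dagger)-\varepsilon_n. \tag{7.2}$$

For the first inequality, note that $\tilde g_i$ is concave, $\tilde g_i\le C\ell$ and $\tilde g_i(0)\ge-C\ell$. Each affected failure thus loses at most $C\ell$. By Proposition 1(b) the penalty changes by at most $\ell^Ch/h_1$.

For the second, Lemma 2(b) and the bound $\tau h_1\le\varepsilon_n$ give

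$$S_0(\hat\beta(t);t)\ge(1-\varepsilon_n)\tilde S_0(\hat\beta(t);t),\qquad t\in\mathcal R. \tag{7.3}$$

Off $\mathcal R$ we have $\tilde S_0/S_0\le1+\rho\le\exp(\ell^C)$, by (5.1) and Proposition 1(b).

The third follows from (3.1) and the optimality of $\hat\beta$. Here we use $\int|\theta^{\dagger\sharp}|^2\le C\ell$, which holds because $\tilde\Phi(\theta^\dagger)\ge\tilde\Phi(0)$.

Put $\Delta=\tilde\Phi(\theta^\dagger)-\tilde\Phi(\zeta\hat\theta)\ge0$. Let $R=\int(S_0/\tilde S_0)\,d\bar N$, with both sums evaluated at $\beta_0+\theta^\dagger$. Since $\log x\le x-1$, (7.2) gives
$$\Delta\le\varepsilon_n+R-\bar N(1)$$
on an event $\mathcal A$ of probability tending to 1. Conditioning on the failures in one block at a time, as in (5.4), shows that $ER\le(1+Ch_1)E\bar N(1)$. As $R\ge0$, it follows that $E[\Delta1_{\mathcal A}]\to0$.

For each failure, consider the probability measure whose normalizing constant is $\tilde S_0(b;T_i)$. It consists of atoms and an absolutely continuous part $\tilde\rho(b)\mu_{b,T_i}$, where $\tilde\rho=s_0/\tilde S_0$. The Bregman divergence of $\log\tilde S_0$ is the Kullback–Leibler divergence between two such measures. By the first-order condition at $\theta^\dagger$, $\Delta$ is at least the $\bar N$-integral of these divergences. Pinsker's inequality, applied where $\zeta=1$, now gives
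$$\int\big\|\tilde\rho(\hat\beta)\mu_{\hat\beta}-\tilde\rho(\beta^\dagger)\mu_{\beta^\dagger}\big\|_1\,d\bar N\to_P0,\qquad\beta^\dagger=\beta_0+\theta^\dagger.$$
The integrand is at least $\frac12\tilde\rho(\hat\beta)\|\mu_{\hat\beta}-\mu_{\beta^\dagger}\|_1$. On $\mathcal R$ we have $\tilde\rho(\hat\beta)\ge\rho/2$ by (7.3). The $G$-marginals of the two tilted laws are $N(\hat e,I)$ and $N(e^\dagger,I)$, whose distance is at least $c\min(|\hat e-e^\dagger|,1)$. This proves the first assertion. □

We can now prove the main result.

THEOREM 4. *Under Assumptions* A–D, *let $Z$ be the covariate of a new individual, drawn from the same population independently of the data. Then*

$$\sup_{0\le t\le1}\left|\hat\Lambda(t|Z)-\int_0^t\min\Big\{1,\Big(\frac{d_c}{d_\alpha(s)}\Big)^{2m}\Big\}\lambda(s|Z)\,ds\right|\to_P0. \tag{7.4}$$

PROOF. Write $P'$ and $E'$ for probability and expectation over the new individual alone, and $Y$ for its at-risk process. The probability that $Y(1)=1$ given $Z$ is at least $e^{-\Lambda(1|Z)}/B$, and $\Lambda(1|Z)=O_P(1)$. It therefore suffices to bound error terms on the event $\{Y(1)=1\}$.

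(i) *Times outside $\mathcal R$.* Put $R_i=Y(1)e^{\hat\beta(T_i)\cdot Z}/S_0(\hat\beta(T_i);T_i)$. Markov's inequality in the sample and Lemma 2(c) give

$$P'(R_i>y)\le2/y+C\kappa_n,\qquad y>0. \tag{7.5}$$

By Proposition 1, the complement of $\mathcal R$ can be cut into at most $\varepsilon_n/h$ intervals, on each of which $\hat\beta$ has variation at most $1/\ell$. By Gaussian concentration, the integral of $|\hat\beta'\cdot Z|$ over such an interval exceeds 1 with $P'$-probability at most $e^{-c\ell^2}$. When it does not, all failures in the interval satisfy $R_i\le3R_{i_0}$, where $i_0$ is the one with the smallest $S_0$.

Apply (7.5) to each $i_0$ with $y=1/\kappa_n$, and note that $\kappa_n/h\le C\ell^2$. With $P'$-probability at least $1-\varepsilon_n$, all failures outside $\mathcal R$ then satisfy $R_i\le3/\kappa_n$. By (7.5) again, $E'\min(R_i,3/\kappa_n)\le C\ell$. These failures have $\bar N$-measure at most $\varepsilon_n$, so they contribute $o_P(1)$ to $\hat\Lambda(1|Z)$.

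(ii) *Replacing the estimator.* The integrand of (2.2) is $\rho\,e^{\hat\beta\cdot Z}/s_0(\hat\beta;s)$. Its product with $Y(s)$ has $E'$-mean $\rho$. Let $\mathcal R_1$ be the part of $\mathcal R$ where $|\hat e-e^\dagger|\le1$. By Proposition 2, the times in $\mathcal R\setminus\mathcal R_1$ contribute $o_P(1)$.

On $\mathcal R_1$, inequality (3.4), Lemma 7 and Proposition 2 allow us to replace $\hat\beta$ by $\beta_0+(0,e^\dagger)$, keeping $\rho$ as it is. Since $f=\lambda_0s_0(\beta_0;\cdot)$, we obtain
$$\hat\Lambda(t|Z)=\int_0^t1_{\mathcal R_1}\,\rho\,\frac{\lambda(s|Z)}{f(s)}\,\omega_s\,d\bar N(s)+o_P(1),$$
where $\omega_s=\exp\{e^\dagger(s)\cdot G-|e^\dagger(s)|^2/2\}$.

(iii) *Averaging the noise.* On $\mathcal R_1$ the vector $e^\dagger$ is moderate. Hence $\tilde\omega_s=\omega_s1(\omega_s\le\tau)$ satisfies $E'(\omega_s-\tilde\omega_s)\le\varepsilon_n$. For failure times $s,s_1\in\mathcal R_1$ in different blocks,
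$$E'(\tilde\omega_s-1)(\tilde\omega_{s_1}-1)\le\exp\{e^\dagger(s)\cdot e^\dagger(s_1)\}-1+\varepsilon_n\le\varepsilon_n.$$
Within one block the left side is at most $\tau+1$, and such pairs have $\bar N\times\bar N$-measure at most $Ch_1$. The factors $\rho\lambda(s|Z)/f(s)$ are nonnegative, have bounded second moments under $P'$, and do not involve the new individual's $G$. Since $\tau h_1\le\varepsilon_n$, Chebyshev's inequality shows that $\omega_s$ may be replaced by 1.

(iv) *The limit.* Theorem 3 remains true with $\mathcal R_1$ in place of $\mathcal R$. The supremum and the variation of $s\mapsto\lambda(s|Z)/f(s)$ are $O_P(1)$. Integration by parts therefore gives the convergence in (7.4) for each $t$. Both terms in (7.4) increase in $t$, and the second has Lipschitz constant $O_P(1)$, so the convergence is uniform. □

COROLLARY 1. *Under the conditions of Theorem* 4:

(a) *The estimated survival curve $e^{-\hat\Lambda(\cdot|Z)}$ is uniformly consistent if and only if*
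$$\limsup_n\ \sup_t\ d_\alpha(t)/d_c\le1.$$

(b) *Let $\hat\gamma$ be $\gamma$ computed from any uniformly consistent estimator of $f$. Then $\exp\{-\int_0^t\hat\gamma(s)^{-1}\,d\hat\Lambda(s|Z)\}$ is uniformly consistent on both sides of the transition.*

PROOF. The variable $\inf_s\lambda(s|Z)$ is bounded away from 0 in probability. By Theorem 4, consistency is therefore equivalent to $\int(1-\gamma)\to0$. The functions $\gamma$ are uniformly Lipschitz, so this is equivalent to $\inf\gamma\to1$, which is (a). For (b), note that $\hat\gamma/\gamma\to_P1$ uniformly, and integrate (7.4) by parts against $1/\gamma$. □

**8. Remarks on the scope of the results.**

*Cubic splines.* For $m=2$ the transition is at $1.6\log(n/p)$ parameters per failure, and the squared coefficient error freezes at $1.2\log(n/p)$. Doubling the nominal number of parameters from that point leaves the coefficient error unchanged to first order. It divides the predicted hazard by 16.

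*Dependence on time.* Since $d_\alpha(t)$ is proportional to $f(t)^{-(2m-1)/2m}$, the transition is reached first where failures are scarcest. A single fit can be calibrated on one part of the follow-up period and too optimistic on another.

*Limitations.* Several error bounds decrease only as powers of $\log n$, so the limits may be rough approximations at ordinary sample sizes. The proofs use Gaussian covariates and the bounded dimension of $\mathcal S$. They do not cover fixed $p$, a data-dependent $\alpha$, or ratios $d_\alpha/d_c$ tending to 0 or infinity. Theorem 4 concerns a random new individual, and it makes no claim about the estimated hazard at a fixed covariate value such as $z=0$.

## REFERENCES

BARNFIELD, N., KIM, J., NICHANI, E., LEE, J. D. and LU, Y. M. (2026). Sharp capacity thresholds in linear associative memory: From top-1 retrieval to tail-average learning. arXiv:2605.05189.

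BARTLETT, P. L., MONTANARI, A. and RAKHLIN, A. (2021). Deep learning: A statistical viewpoint. *Acta Numer.* **30** 87–201.

BOUCHERON, S., BOUSQUET, O. and LUGOSI, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.* **9** 323–375.

CAI, Z. and SUN, Y. (2003). Local linear estimation for time-dependent coefficients in Cox's regression models. *Scand. J. Statist.* **30** 93–111.

CHATTERJEE, S. and DIACONIS, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28** 1099–1135.

COOLEN, A. C. C., BARRETT, J. E., PAGA, P. and PEREZ-VICENTE, C. J. (2017). Replica analysis of overfitting in regression models for time-to-event data. *J. Phys. A* **50** 375001.

DAVIDSON, K. R. and SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland, Amsterdam.

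DERRIDA, B. (1981). Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B* **24** 2613–2626.

GIAQUINTA, M. (1983). *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems.* Princeton Univ. Press.

GIORLANDINO, A., GOLDT, S. and MAILLARD, A. (2026). Factual recall in linear associative memories: Sharp asymptotics and mechanistic insights. arXiv:2605.10795.

HONDA, T. and HÄRDLE, W. K. (2014). Variable selection in Cox regression models with varying coefficients. *J. Statist. Plann. Inference* **148** 67–81.

MASSA, E. and COOLEN, A. (2024). Observable asymptotics of regularized Cox regression models with standard Gaussian designs: A statistical mechanics approach. arXiv:2405.13690.

MURPHY, S. A. and SEN, P. K. (1991). Time-dependent coefficients in a Cox-type regression model. *Stochastic Process. Appl.* **39** 153–180.

PERPEROGLOU, A., LE CESSIE, S. and VAN HOUWELINGEN, H. C. (2006). Reduced-rank hazard regression for modelling non-proportional hazards. *Statist. Med.* **25** 2831–2845.

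PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

SILVERMAN, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* **10** 795–810.

SILVERMAN, B. W. (1984). Spline smoothing: The equivalent variable kernel method. *Ann. Statist.* **12** 898–916.

SUR, P. and CANDÈS, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA* **116** 14516–14525.

TIAN, L., ZUCKER, D. and WEI, L. J. (2005). On the Cox model with time-varying regression coefficients. *J. Amer. Statist. Assoc.* **100** 172–183.

ZHANG, X., ZHOU, H. and YE, H. (2022). A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.

ZUCKER, D. M. and KARR, A. F. (1990). Nonparametric survival analysis with time-dependent covariate effects: A penalized partial likelihood approach. *Ann. Statist.* **18** 329–353.
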